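\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\hsriq}{\textit{Horn-}\ensuremath{\mathcal{SRIQ}}}
\newcommand{\RCA}[1]{\ensuremath{\mathrm{RCA}_{#1}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Rt}{\mathcal{R}_{\mathcal{T}}}
\newcommand{\Vt}{\mathcal{V}_{\mathcal{T}}}
\newcommand{\dep}{\mathit{dep}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\low}{\trianglelefteq}

\begin{document}

\title{A Short Termination Proof for Restricted Chase Acyclicity over \hsriq{} Ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Restricted chase acyclicity (\RCA{n}) was introduced by Carral, Feier and Hitzler to guarantee that the restricted chase of a \hsriq{} TBox stops on every instance.
We give a short, self-contained proof of this guarantee for every $n$, with equality handled by renaming the arguments of facts.
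The proof rests on an invariant that is closed under renaming, so the merges made by the chase never have to be replayed.
We also show that the convention on renaming is needed: if renaming reaches inside Skolem terms, the guarantee fails for a TBox with six axioms.
\end{abstract}

\section{Introduction}

A conjunctive query over a Horn Description Logic ontology can be answered by first materializing the consequences of the ontology with the \emph{chase}, provided that the chase stops.
\emph{Acyclicity conditions} certify in advance that it will.
Carral, Feier and Hitzler \cite{CFH} defined such a condition, \RCA{n}, for a restricted chase that postpones existential rules and merges equal terms.
A TBox $\T$ is \RCA{n} if a certain set of facts $\Vt$, computed from $\T$ alone, has no $n$-cyclic term.
Their main result \cite[Theorem~1]{CFH} is that the restricted chase of an \RCA{n} \hsriq{} TBox terminates.

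Our contribution is a short and complete proof of this theorem.
We read the renaming in \cite{CFH} as acting on the arguments of facts and not on their proper subterms, a convention that Carral and Urbani \cite{CU} later made explicit.
The wording of \cite{CFH} also admits the other reading, and we show that the theorem is false under it.

Like \cite{CFH}, we compare the chase with $\Vt$ by collapsing all constants to one.
This technique goes back to Marnette's critical instance \cite{Mar} and underlies model-faithful acyclicity \cite{MFA}.
The argument of \cite{CFH} then runs two simulations.
An auxiliary chase is replayed, up to renaming, inside the real chase (their Lemma~2), and every derivation of the real chase is replayed inside $\Vt$ (their Lemma~3).
Merging complicates both, and we simplify both.
\begin{enumerate}
\item The first simulation is replaced by one homomorphism into one stage of the chase. That stage already satisfies all rules of the auxiliary chase, so no renamings have to be synchronized.
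\item In the second, merges are not replayed. We show that each fact is \emph{safe}: $\Vt$ contains all its potential renamings from the moment it is derived. A whole round of merges then preserves safety by transitivity.
\end{enumerate}
Safety also removes a difficulty of the direct induction, namely that collapsing constants does not commute with merging (Example~\ref{ex:collapse}).
The published paper sketches its two lemmas and refers to a technical report for the details.
We have not had access to that report, so our comparison is with the published argument.

Several ingredients have precedents.
Mapping the facts that produced a term into a Datalog-saturated stage is also the idea behind blocking in restricted model-faithful acyclicity \cite{CDK}, which Gerlach \cite{Ger} has formalized in Lean; the chase in these works does not merge terms.
Carral and Urbani \cite[Theorem~6]{CU} treat merging without blocking.
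They replay merges one at a time, and they remark that a removed fact never returns; we prove a version of this remark for terms.
The parts that we believe to be new are the safety invariant and the counterexample.

Sections~\ref{sec:prelim} and~\ref{sec:chase} fix notation and define the chase.
Section~\ref{sec:rca} recalls \RCA{n} and proves the theorem, using no outside result.
Section~\ref{sec:deep}, on which the proof does not depend, gives the counterexample, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsubsection{Rules}

Our \emph{terms} are ground and are built from constants and unary function symbols.
The \emph{depth} $\dep(t)$ counts the occurrences of function symbols in $t$, and $t$ is \emph{$n$-cyclic} if one function symbol occurs in it more than $n$ times.
We write $t_\star$ for $t$ with its constant replaced by a special constant $\star$.
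A \emph{fact} is a ground atom, and an \emph{instance} is a finite set of equality-free facts over constants.
The \emph{terms of} a set of facts are the arguments of its facts.

A map $h$ on terms acts on facts by $h(p(t_1,\dots,t_m))=p(h(t_1),\dots,h(t_m))$.
It is a \emph{homomorphism} from $\F$ to $\G$ if $h(\F)\subseteq\G$; it need not fix constants or respect function symbols.
The map $[u/t]$ sends $u$ to $t$ and fixes every other term.

A \emph{match} in $\F$ of a rule with body $\beta$ is a substitution $\sigma$ with $\beta\sigma\subseteq\F$.
A rule with head $y\approx z$ is an \emph{equality generating dependency} (EGD).
For a given set of rules, $\F$ \emph{equates} $t$ and $u$ if one of its EGDs has a match $\sigma$ in $\F$ with $\{\sigma(y),\sigma(z)\}=\{t,u\}$.
Homomorphisms send matches to matches, and hence equated terms to equated terms.

\subsubsection{Description Logics}

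A \hsriq{} \emph{TBox} $\T$, in the normal form of \cite{CFH}, is a finite set of axioms as in Figure~\ref{fig:rules}.
We will not need the usual regularity and simplicity conditions on roles.
The set $\Rt$ consists of the corresponding rules and of a rule $p(x_1,\dots,x_m)\to\top(x_1)\wedge\dots\wedge\top(x_m)$ for each predicate $p$ in use.

\begin{figure}[t]
\[
\begin{array}{r@{\;}c@{\;}l@{\qquad}l}
A_1\sqcap\dots\sqcap A_m&\sqsubseteq&B & A_1(x)\wedge\dots\wedge A_m(x)\to B(x)\\
A&\sqsubseteq&\forall R.B & A(x)\wedge R(x,y)\to B(y)\\
S&\sqsubseteq&R & S(x,y)\to R(x,y)\\
S^-&\sqsubseteq&R & S(y,x)\to R(x,y)\\
S\circ P&\sqsubseteq&R & S(x,y)\wedge P(y,z)\to R(x,z)\\
A&\sqsubseteq&{\leq}1\,R.B & A(x)\wedge R(x,y)\wedge B(y)\wedge R(x,z)\wedge B(z)\to y\approx z\\
A&\sqsubseteq&\exists R.B & A(x)\to\exists y\,[R(x,y)\wedge B(y)]
\end{array}
\]
\caption{TBox axioms and their rules.}
\label{fig:rules}
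\end{figure}

A rule that is neither existential nor an EGD is a \emph{Datalog rule}.
Note that no head atom of a Datalog rule in $\Rt$ repeats a variable.
Throughout, $\rho$ denotes an existential rule $A(x)\to\exists y\,[R(x,y)\wedge B(y)]$, and $f_\rho$ is a fresh function symbol reserved for it.
A \emph{$\rho$-witness} for $s$ in $\F$ is a term $u$ with $R(s,u),B(u)\in\F$.

\section{The Chase Algorithm}
\label{sec:chase}

We now recall the restricted chase of \cite[Definitions~1--4]{CFH}.
Fix a total order on terms in which shallower terms come before deeper ones.

\begin{definition}
\label{def:chase}
The \emph{restricted chase} of a set of rules on a finite set of facts $\F_0$ is the sequence of \emph{stages} $\F_0,\F_1,\dots$ in which $\F_{i+1}$ is given by the first of the following cases that applies.
\begin{description}
\item[$\approx$-step.] If $\F_i$ equates two distinct terms, take the equivalence relation on the terms of $\F_i$ generated by the equated pairs. Let $r$ send each term to the first member of its class, and put $\F_{i+1}=r(\F_i)$.
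\item[$\forall$-step.] If $\F_i$ violates a Datalog rule, add the instantiated heads for all matches of Datalog rules in $\F_i$.
\item[$\exists$-step.] Otherwise, for every $\rho$ and every $s$ with $A(s)\in\F_i$ that has no $\rho$-witness in $\F_i$, add $R(s,f_\rho(s))$ and $B(f_\rho(s))$. We say that the step \emph{creates} $f_\rho(s)$.
\end{description}
The restricted chase of a TBox $\T$ \emph{terminates} if the restricted chase of $\Rt$ is eventually constant on every instance.
\end{definition}

Renaming $u$ to $t$ thus turns $R(u,f(u))$ into $R(t,f(u))$.
Section~\ref{sec:deep} discusses the alternative.
Two properties can be read off the definition.
\begin{description}
\item[(S)] Terms are created only from \emph{saturated} stages, that is, stages that satisfy the Datalog rules and equate no two distinct terms.
\item[(P)] There is a homomorphism from $\F_i$ to $\F_{i+1}$, namely $r$ or the identity, that fixes every term common to both stages.
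\end{description}

\section{Restricted Chase Acyclicity}
\label{sec:rca}

Fix a TBox $\T$, an instance $\F_0$, and the restricted chase $\F_0,\F_1,\dots$ of $\Rt$.
We begin with the test by which \cite[Definitions~8 and~9]{CFH} recognizes superfluous terms.

\begin{definition}
\label{def:restricted}
Let $\I(c)=\emptyset$ for a constant $c$, and let
\[
\I(f_\rho(s))=\I(s)\cup\{A(s),\,R(s,f_\rho(s)),\,B(f_\rho(s))\}.
\]
The \emph{auxiliary chase} of $s$ is the restricted chase of the Datalog rules and EGDs of $\Rt$ on $\I(s)$.
Let $[s]$ be the term to which it finally renames $s$, or $s$ itself if it never renames $s$.
The term $f_\rho(s)$ is \emph{restricted} if $[s]$ has a $\rho$-witness in the union of the stages of this chase.
\end{definition}

\begin{lemma}
\label{lem:created}
If the chase creates $t$, then $t_\star$ is not restricted.
\end{lemma}

\begin{proof}
For every term $s$ of a stage $\F_i$, there is a homomorphism $g$ from $\I(s_\star)$ to $\F_i$ with $g(s_\star)=s$.
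Indeed, this is trivial for constants.
When $t=f_\rho(s)$ is created, we extend the map for $s$ by $t_\star\mapsto t$.
By (P), the property then lasts as long as the term does.

Now let $t=f_\rho(s)$ be created from $\F_i$, and take such a $g$ for $s$.
By (S), $\F_i$ is saturated.
So if $g$ maps a set $\G$ into $\F_i$, it also maps the Datalog consequences of $\G$ into $\F_i$, and it agrees on any two terms that $\G$ equates.
By induction, $g$ maps every stage of the auxiliary chase of $s_\star$ into $\F_i$, and $g([s_\star])=s$.
A $\rho$-witness for $[s_\star]$ would therefore give a $\rho$-witness for $s$ in $\F_i$, and there is none.
\qed
\end{proof}

Next comes the acyclicity condition itself \cite[Definitions~10 and~11]{CFH}.

\begin{definition}
\label{def:rca}
Let $\Eq$ be a fresh binary predicate.
The set $\Vt$ is the least set of facts that contains $p(\star,\dots,\star)$ for every predicate $p$ in use\footnote{A predicate that occurs in the instance but not in $\T$ only contributes this one fact. It has no effect on whether $\T$ is \RCA{n}.} and is closed under the following rules.
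\begin{description}
\item[$\forall$-rule.] For every match of a Datalog rule, add its instantiated head.
\item[$\exists$-rule.] For every $\rho$, if $A(s)\in\Vt$ and $f_\rho(s)$ is not restricted, add $R(s,f_\rho(s))$ and $B(f_\rho(s))$.
\item[$\approx$-rule.] If $\Vt$ equates $t$ and $u$, add $\Eq(t,u)$ and $\Eq(u,t)$.
\item[$\Eq$-rule.] If $\Eq(t,u)\in\Vt$ and $\dep(t)\leq\dep(u)$, add the image under $[u/t]$ of every fact of $\Vt$ that has $u$ as an argument and whose predicate is not $\Eq$.
\end{description}
The TBox $\T$ is \RCA{n} if no $n$-cyclic term occurs in $\Vt$.
\end{definition}

Let $\V$ be $\Vt$ without its $\Eq$-facts.
We want $t\mapsto t_\star$ to map every stage into $\V$, but this statement is awkward as an induction hypothesis.

\begin{example}
\label{ex:collapse}
Suppose that a stage contains $R(f(a),f(b))$, and that $f(a)$ is renamed to a constant while $f(b)$ stays.
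We know that $R(f(\star),f(\star))\in\V$, and we need $R(\star,f(\star))\in\V$.
Replaying the merge with the $\Eq$-rule only yields $R(\star,\star)$.
\end{example}

We therefore let the arguments of a fact be renamed independently.

\begin{definition}
Write $t\low u$ if $t=u$, or if $\V$ equates $t$ and $u$ and $\dep(t)\leq\dep(u)$.
A fact $p(u_1,\dots,u_m)$ is \emph{safe} if $p(t_1,\dots,t_m)\in\V$ whenever $t_j\low(u_j)_\star$ for all $j$.
\end{definition}

The $\approx$-rule and the $\Eq$-rule together say:
\begin{equation}
\label{eq:endo}
\text{if } t\low u, \text{ then } [u/t] \text{ is a homomorphism from } \V \text{ to } \V.
\end{equation}

\begin{lemma}
\label{lem:trans}
If $t\low u$, $\V$ equates $u$ and $v$, and $\dep(t)\leq\dep(v)$, then $t\low v$.
In particular, $\low$ is transitive.
\end{lemma}

\begin{proof}
We may assume $v\neq u$. Then $[u/t]$ fixes $v$, so $\V$ equates $t$ and $v$ by~\eqref{eq:endo}.
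\qed
\end{proof}

\begin{lemma}
\label{lem:safe}
Every fact of every stage $\F_i$ is safe.
\end{lemma}

\begin{proof}
The facts of $\F_0$ are safe, because $\star$ is the only constant in $\V$ and so $t\low\star$ forces $t=\star$.
Suppose that the facts of $\F_i$ are safe.
In particular, $t\mapsto t_\star$ is a homomorphism from $\F_i$ to $\V$.

\smallskip\noindent\emph{$\approx$-step.}
For a term $u$ of $\F_i$, take a chain $r(u)=u_0,\dots,u_\ell=u$ in which $\F_i$ equates consecutive terms.
No $u_j$ is shallower than $r(u)$.
Applying Lemma~\ref{lem:trans} along the image of this chain in $\V$ gives $r(u)_\star\low u_\star$.
By transitivity, $r$ sends safe facts to safe facts.

\smallskip\noindent\emph{$\forall$-step.}
Let $\sigma$ be a match in $\F_i$ of a Datalog rule with a head atom $p(x_1,\dots,x_m)$, and let $t_j\low\sigma(x_j)_\star$ for all $j$.
The $x_j$ are distinct, so we can put $\tau(x_j)=t_j$, and $\tau(x)=\sigma(x)_\star$ for all other variables.
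Since the matched facts are safe, $\tau$ is a match in $\V$.
The $\forall$-rule gives $p(t_1,\dots,t_m)\in\V$.

\smallskip\noindent\emph{$\exists$-step.}
Let $t=f_\rho(s)$ be created.
Then $A(s_\star)\in\V$, so Lemma~\ref{lem:created} and the $\exists$-rule give $R(s_\star,t_\star),B(t_\star)\in\V$.
Let $s'\low s_\star$ and $t'\low t_\star$.
Both $s_\star$ and $s'$ are strictly shallower than $t_\star$, and hence differ from it.
Applying first $[s_\star/s']$ and then $[t_\star/t']$ therefore gives $R(s',t'),B(t')\in\V$ by~\eqref{eq:endo}.
\qed
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{CFH}}]
\label{thm:main}
If a \hsriq{} TBox $\T$ is \RCA{n}, then its restricted chase (Definition~\ref{def:chase}) terminates.
Moreover, on no instance does a stage contain an $n$-cyclic term.
\end{theorem}

\begin{proof}
If $t$ is a term of some stage, then $t_\star$ occurs in $\V$ by Lemma~\ref{lem:safe}, so $t$ is not $n$-cyclic.
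Its depth is thus at most $n$ times the number of existential axioms.
Hence only finitely many terms occur in the whole chase.

No term is created twice.
Otherwise, let $f_\rho(s)$ be a shallowest one that is.
After the first creation, $s$ has a $\rho$-witness, and by (P) it has one for as long as it stays in the chase.
So $s$ must leave and return before the second creation.
A term can return only by being created.
Thus $s$ is not a constant, and its first appearance was a creation too.
This contradicts the choice of $f_\rho(s)$.

So from some point on, no term is created.
Every later $\approx$-step reduces the number of terms, so these steps cease as well.
After that, the stages increase within a finite set of facts, and they become constant.
\qed
\end{proof}

\section{Renaming Inside Terms}
\label{sec:deep}

Definition~2 of \cite{CFH} speaks of a congruence on terms and of replacing all occurrences of a term.
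This could be taken to mean that renaming $u$ to $t$ also renames $f(u)$ to $f(t)$.
Call this \emph{deep renaming}: in an $\approx$-step, the equivalence relation is taken on all terms and is closed under function symbols.
The change affects the auxiliary chase too, and thereby the meaning of \RCA{n}.
We show that Theorem~\ref{thm:main} cannot be read in this way.
The example is a variant of the ``yo-yo'' effect known from tableau calculi \cite{BS,MSH}.

\begin{theorem}
Suppose that deep renaming is used in both the chase and the auxiliary chase.
Then the TBox
\[
\T=\{A\sqsubseteq\exists R.A,\;\; R^-\sqsubseteq S,\;\; A\sqsubseteq\forall S.B,\;\; R\sqsubseteq P,\;\; S\sqsubseteq P,\;\; A\sqsubseteq{\leq}1\,P.B\}
\]
is \RCA{3}, whether or not the $\Eq$-rule also replaces subterms, but its restricted chase does not terminate.
\end{theorem}

\begin{proof}
Let $f$ be the only Skolem symbol, and draw $R(s,t)$ as $s\to t$.
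In the chases below, every term satisfies $A$.
The Datalog rules make $P$ the symmetric closure of $R$, and they derive $B$ for exactly the terms with an outgoing edge.
So the EGD equates two neighbours of a term exactly when both have an outgoing edge.

The auxiliary chase of $f^3(\star)$ starts from $\star\to f(\star)\to f^2(\star)\to f^3(\star)$.
The only distinct terms that it equates are $\star$ and $f^2(\star)$.
Deep renaming yields $\star\rightleftarrows f(\star)$, with $[f^3(\star)]=f(\star)$.
This term has the witness $\star$, so $f^4(\star)$ is restricted.
Since the $\Eq$-rule never increases depth, all terms of $\Vt$ have depth at most $3$, and $\T$ is \RCA{3}.

On the instance $\{A(a),A(b),R(b,a)\}$, the chase builds $b\to a\to f(a)\to f^2(a)$ and then equates $b$ and $f(a)$.
Deep renaming yields $a\rightleftarrows b\to f(b)$.
Next, the chase creates $f^2(b)$ and equates $a$ and $f(b)$, which yields $b\rightleftarrows a\to f(a)$.
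This is the previous saturated stage with $a$ and $b$ exchanged, so the two recur in turn forever.
\qed
\end{proof}

\section{Conclusions and Future Work}
\label{sec:concl}

When merging renames the arguments of facts, termination for \RCA{n} TBoxes follows from one homomorphism into a saturated stage and one invariant that is closed under renaming.
When merging also rewrites subterms, \RCA{n} does not imply termination.
Our invariant uses two features of \hsriq{}: head atoms do not repeat variables, and a newly created edge joins terms of different depths.
For general existential rules, it would be natural to study an $\Eq$-rule that replaces one argument at a time.

\end{document}
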